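# Framing an Honest Pollster: A Polynomial Lower Bound for Noninteractive Self-Enforcing Privacy

Claude

*Autonomous unpublished manuscript*

A pollster holds one sensitive bit from each of $n$ respondents and posts a bond, payable on evidence of a leak. Can such evidence be checkable by anyone, without help from the pollster or a judge, while the pollster remains free to answer differentially private queries?

We show that any scheme with both properties must leave polynomially large leaks unpunished. If a leak of $\ell\le(\epsilon n/100)^{1/3}$ records yields evidence, then so does one efficient $\epsilon$-differentially private query. If the scheme also punishes leaks containing a constant fraction of errors, then an efficient $(\epsilon,\delta)$-differentially private query yields evidence for all $\ell$ up to $(\epsilon^2n)^{2/3}/\mathrm{polylog}(n,1/\delta)$. The query is chosen after collection and runs the bounty hunter and the verifier as black boxes. The bounds hold whatever cryptography the scheme uses.

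Categories and Subject Descriptors: E.3 [**Data**]: Data Encryption; K.4.1 [**Computers and Society**]: Public Policy Issues—*Privacy*

General Terms: Security, Theory

Additional Key Words and Phrases: self-enforcing privacy, differential privacy, lower bounds

## 1. INTRODUCTION

We study the limits of *self-enforcing privacy*, introduced by Golle, McSherry, and Mironov [2008]. Bounty hunters hide among the respondents of a poll, and the collection protocol lets them turn a leak into evidence that forfeits the pollster's bond. An honest pollster needs a guarantee in return: publishing differentially private analyses must not put the bond at risk.

Golle et al. obtain this guarantee in two ways. With *interactive* indictment, the pollster uses a secret key to rebut false accusations. For small $\epsilon$, the number of exhibits needed then does not depend on the population size $n$. With *noninteractive* verification, anyone can check the evidence, but their general safety bound (Theorem 4.1) is informative only when the pollster commits to more than $\epsilon n$ bits. A leak must then contain on the order of $\epsilon n$ records to expose a constant fraction of the secret. They close by asking whether one protocol can combine the features of all of theirs, and whether some features exclude others.

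We prove that noninteractive verification and a general permission to answer private queries exclude each other, unless small leaks go unpunished. Consider any scheme with an efficient hunter and an efficient public verifier.

— If it punishes exact leaks of $\ell\le(\epsilon n/100)^{1/3}$ records, an honest pollster can be framed by one efficient $\epsilon$-differentially private query (Theorem 3.2).

— If it punishes leaks of $\ell$ records with a constant fraction of errors, and $\ell\le(\epsilon^2n)^{2/3}/\mathrm{polylog}(n,1/\delta)$, the pollster can be framed by one efficient $(\epsilon,\delta)$-differentially private query (Theorem 5.4).

We stress that nothing is assumed about the form of the evidence. It need not be a fixed secret, and the hunter need not be able to reconstruct any data. The verifier may be an obfuscated program or a stateless hardware token. We need only that the query be allowed to run the hunter and the verifier. We do not know whether the exponents $1/3$ and $2/3$ are optimal.

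Both results follow from an algorithmic statement. If a black-box test accepts a small random sample of a database of bits, then an accepted input can be found privately in polynomial time.

### 1.1 Overview of Existing Work

One-run privacy audits [Steinke et al. 2023] also plant random bits and score guesses at them. The auditor keeps those bits from the guesser, so these audits resemble interactive indictment. Verifiable differential privacy [Biswas and Cormode 2022] certifies that a given release was computed correctly, but does not address other releases. Public watermark detectors are known to help an attacker remove the mark [Cox and Linnartz 1997]. Our attacker also exploits a public detector, but must produce an accepted input while satisfying differential privacy.

Sample-and-aggregate [Nissim et al. 2007] and later privacy wrappers [Linder et al. 2025; Afzali et al. 2026] privately estimate the value of a black-box function. Their answers lie near, or in the convex hull of, its values on subsets of the data. This does not suffice here, since different samples may give unrelated pieces of evidence that cannot be averaged. For long records, digital signatures can make it infeasible to find accepted inputs privately [Dwork et al. 2009].

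Feldman and Ghazi [2017] reduce a query on $\ell$ samples to queries on one sample. Their reduction covers our data distributions but uses exponentially many queries in $\ell$. Section 3 also works one sample at a time, and keeps the remaining samples inside the private computation.

Our second attack borrows two ideas. Noise stability serves as a potential, as in regularity lemmas for Boolean functions [Jones 2016]. A record's privacy loss is charged to its chance of leaving the computation, as in private set cover [Gupta et al. 2010]; see also Feldman and Zrnic [2021]. In our setting a record's influence depends on all the other records, so deciding which records leave is itself a disclosure that must be controlled.

### 1.2 Overview of Our Techniques

Running the hunter and then the verifier gives a test that accepts genuine leaks. We start with a random leak that is never published, and gradually replace it with public guesses while keeping the acceptance probability high. One respondent changes this probability by only about $\ell/n$. Choosing each guess with the exponential mechanism gives the exponent $1/3$.

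That analysis charges every respondent for every guess. To do better, we retire each record at a random time, at a rate proportional to its current influence on the test. An inequality for smoothed functions shows that the rates of *all* records together reveal little about record $k$, compared with the rate of $k$ itself. The same is true of the guesses. A record is unlikely to survive a large cumulative rate, so its total privacy loss is small. Retiring a record occasionally creates another guess to be made, and these guesses form a subcritical branching process.

### 1.3 Article Outline

Section 2 gives the model, and Section 3 the attack with pure differential privacy. Section 4 defines influences and proves that they are stable. Section 5 uses them to reach the exponent $2/3$. Section 6 discusses the scope of the bounds, and Section 7 concludes.

## 2. MODEL

The pollster's data form a vector $x\in\{\pm1\}^n$, baits included. A *literal* is an element $(j,v)$ of $U=[n]\times\{\pm1\}$. It has *position* $j$, and it is *true* if $v=x_j$. We write $\log$ for the base-two logarithm.

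### 2.1 Noninteractive Schemes

A scheme begins with an arbitrary collection protocol, run on respondents' inputs drawn from any fixed distribution. It leaves the pollster with $x$ and the hunters with a joint view $\sigma$, which includes the public transcript.

Two efficient randomized algorithms follow. The *hunter* maps $\sigma$ and a set of literals to a piece of evidence. The *verifier* accepts or rejects the evidence, using only the public transcript. Either may call public stateless oracles. We write $F_\sigma$ for the test that runs the hunter and then the verifier.

### 2.2 Leaks

The following requirement covers only the simplest privacy breaches in the sense of Golle et al. [2008].

*Definition 2.1.* A scheme *punishes $(\ell,\gamma)$-leaks* if the following holds for all fixed $S'\subseteq S\subseteq[n]$ with $|S|=\ell$ and $|S'|\le(1/2-\gamma)\ell$. The test $F_\sigma$ accepts
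$$\{(j,x_j):j\in S\setminus S'\}\cup\{(j,-x_j):j\in S'\}$$
with probability at least $9/10$, over an honest collection and the coins of the test. When $\gamma=1/2$ we call the leaks *exact*.

### 2.3 Framing

An algorithm $Q$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[Q(x)\in O]\le e^\epsilon\Pr[Q(x')\in O]+\delta$$
for all events $O$ and all $x,x'$ that differ in one position [Dwork et al. 2006a; 2006b]. We omit $\delta$ when it is zero. Throughout, $n\ge2$ and $0<\epsilon\le1$.

*Definition 2.2.* A scheme can be *$(\epsilon,\delta)$-framed* if the hunters can efficiently derive from $\sigma$ a polynomial-time query $Q_\sigma$ such that:

(1) $Q_\sigma$ is $(\epsilon,\delta)$-differentially private for every $\sigma$;

(2) after an honest collection, the hunters can efficiently turn $Q_\sigma(x)$ into evidence that is accepted with probability at least $2/3$.

The pollster in this definition answers one private query and releases nothing else. Golle et al. [2008, Section 4.2] likewise consider queries posed by respondents who wish to trap the pollster.

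### 2.4 Building Blocks

2.4.1 *Exponential mechanism [McSherry and Talwar 2007].* Given scores $h(y)$ on a finite set and a temperature $\tau$, draw $y$ with probability proportional to $e^{h(y)/\tau}$. If every score changes by at most $b$, every log-probability changes by at most $2b/\tau$. By the Gibbs variational principle, for every distribution $\mu$,
$$\mathbb E\,h(y)\ge\mathbb E_\mu h-\tau\,\mathrm{KL}(\mu\,\|\,\text{uniform}).\tag{1}$$

2.4.2 *Privacy loss.* For distributions $Q,Q'$ and an outcome $o\sim Q$, the loss is $L=\ln(Q(o)/Q'(o))$. An algorithm is $(\epsilon,\delta)$-differentially private if $\Pr[L>\epsilon]\le\delta$ for all neighboring inputs. If $|L|\le b$ at every outcome, then for all $s>0$ [Bun and Steinke 2016],
$$\mathbb E\,e^{sL}\le e^{s(s+1)b^2/2}.\tag{2}$$

2.4.3 *Poisson samples.* For $\lambda:U\to[0,\infty)$, let $\mathrm{Poi}(\lambda)$ be the random multiset in which the multiplicities of the literals $z$ are independent Poisson variables with means $\lambda(z)$. We write multiset union as addition.

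For a bounded function $g$ from multisets to a Euclidean space, put $D_zg(\omega)=g(\omega+z)-g(\omega)$. These operators commute. For a constant intensity $t>0$, Parseval's identity [Last and Penrose 2011] reads
$$\mathbb E\,|g(\mathrm{Poi}(t))|^2=\sum_{\alpha\in\mathbb N^U}\frac{t^{|\alpha|}}{\alpha!}\,\big|\mathbb E\,D^\alpha g(\mathrm{Poi}(t))\big|^2.\tag{3}$$

Put $\partial_\Delta=\sum_z\Delta(z)D_z$. Differentiating the Poisson probabilities shows that the derivative of $\omega\mapsto\mathbb E\,g(\omega+\mathrm{Poi}(\lambda))$ with respect to $\lambda$, in direction $\Delta$, is obtained by applying $\partial_\Delta$ to this function.

## 3. FRAMING WITH PURE DIFFERENTIAL PRIVACY

Let $F$ be a randomized test on $\ell$-tuples of literals. For $u\in U^t$, let $G(u)$ be the probability that $F$ accepts $u$ followed by $\ell-t$ independent, uniformly random true literals. Write $f(x)$ for the value of $G$ at the empty tuple.

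### 3.1 The Query

Let $R=Cn^3$ for a large constant $C$. Start with $u$ empty, and for $t=1,\dots,\ell$ do the following.

(1) Draw $R$ independent uniform tuples from $[n]^{\ell-t}$, each with its own coins for $F$. Abort if some position occurs in more than $2R\ell/n$ of the tuples.

(2) For each $z\in U$, let $h(z)$ be the fraction of tuples for which $F$ accepts $u$, followed by $z$, followed by the true literals at the tuple's positions.

(3) Choose $z$ by the exponential mechanism with scores $h$ and temperature $1/(20\ell)$, and append it to $u$.

The query outputs $u$.

### 3.2 Claiming the Bounty

PROPOSITION 3.1. *If $100\ell^3\le\epsilon n$, the query is $\epsilon$-differentially private for every $F$. Its output is accepted with probability at least $f(x)-1/10$.*

PROOF. Fix the tuples and coins, which are independent of $x$. Aborts then do not depend on $x$, and changing one bit changes each score by at most $2\ell/n$. Each step costs $80\ell^2/n$ in privacy, for a total of at most $0.8\epsilon$. The slack covers rounding of the sampling probabilities.

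By the Chernoff and Hoeffding bounds, except with probability $1/(100\ell)$, a step does not abort and $|h(z)-G(u,z)|\le1/(100\ell)$ for all $z$. Let $\mu$ be uniform on the true literals. Then $\mathbb E_{z\sim\mu}G(u,z)=G(u)$ and $\mathrm{KL}(\mu\,\|\,\text{uniform})=\ln2$. By (1), one step lowers the expectation of $G$ by at most
$$\frac{\ln2}{20\ell}+\frac2{100\ell}+\frac1{100\ell}<\frac1{10\ell}.$$
After $\ell$ steps, $G(u)$ is the probability that $F$ accepts $u$. □

THEOREM 3.2. *Every noninteractive scheme that punishes exact leaks of size $\ell\le(\epsilon n/100)^{1/3}$ can be $(\epsilon,0)$-framed.*

PROOF. Let $F$ reject tuples with a repeated position and otherwise run $F_\sigma$. A random tuple has a repetition with probability at most $\ell^2/(2n)\le1/200$. Averaging over the collection gives $\mathbb Ef(x)\ge0.9\cdot0.995$. The hunters treat the query's output as a leak, and Proposition 3.1 gives success probability above $2/3$. □

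## 4. INFLUENCES IN A NOISY SAMPLE

### 4.1 Setup

In this section and the next, $F$ is a randomized test on multisets of literals. We also write $F(W)$ for its probability of accepting $W$. Fix $m\ge1$, $0<\eta\le1/4$, and $0<\delta\le1/2$, and put
$$\beta=\frac mn,\qquad\rho=\eta\beta,\qquad d=\lceil6\log n\rceil,\qquad\Lambda=\ln\frac8\delta,$$
$$s=\frac{8\Lambda}\epsilon,\qquad M=\frac{1024\,s^2d^2}{\eta^2},\qquad a=600\,s\beta\sqrt M.$$
We assume that, for a sufficiently small absolute constant $c_0$,
$$\beta M\sqrt m\le c_0.\tag{4}$$
In particular, $n$ is large, $\beta M\le c_0$, and $1/n\le a\le1$.

Let $\lambda^x$ give intensity $(1-\eta)\beta$ to each true literal and $\eta\beta$ to each false one. Let $\lambda^x_A$ be its restriction to the positions in $A\subseteq[n]$. The acceptance probability of a noisy sample is
$$f(x)=\mathbb E\,F(\mathrm{Poi}(\lambda^x+2\rho)).$$
The intensity $2\rho$ is background noise that does not depend on $x$.

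### 4.2 A Smoothed Norm

Let $Y,Z,Z'$ be independent copies of $\mathrm{Poi}(\rho)$. For bounded vector-valued functions, define
$$\langle g,h\rangle=\mathbb E\,[g(Y+Z)\cdot h(Y+Z')],\qquad\|g\|^2=\langle g,g\rangle=\mathbb E_Y|\mathbb E_Z\,g(Y+Z)|^2.$$
Write $\|g\|_\infty=\sup_\omega|g(\omega)|$. By Jensen's inequality,
$$|\mathbb E\,g(\mathrm{Poi}(2\rho))|^2\le\|g\|^2\le\mathbb E\,|g(\mathrm{Poi}(2\rho))|^2.\tag{5}$$

LEMMA 4.1. *For every bounded $g$,*
$$\sum_{z\in U}\|D_zg\|^2\le\frac d\rho\big(\|g\|^2+2^{-d}\|g\|_\infty^2\big).$$
*Consequently, with $\chi(\Delta)^2=d\sum_z\Delta(z)^2/\rho$,*
$$\|\partial_\Delta g\|^2\le\chi(\Delta)^2\big(\|g\|^2+2^{-d}\|g\|_\infty^2\big).$$

PROOF. Put $\hat g(\alpha)=\mathbb E\,D^\alpha g(\mathrm{Poi}(2\rho))$ and $w_i=\sum_{|\alpha|=i}\rho^i|\hat g(\alpha)|^2/\alpha!$. Applying (3) at intensity $\rho$ to $\mathbb E_Z\,g(\cdot+Z)$ gives $\|g\|^2=\sum_iw_i$. Applying it at intensity $2\rho$ to $g$ gives $\sum_i2^iw_i\le\|g\|_\infty^2$.

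The coefficient of $D_zg$ at $\alpha$ is $\hat g(\alpha+z)$, so $\rho\sum_z\|D_zg\|^2=\sum_ii\,w_i$. Use $i\le d$ for the terms with $i\le d$, and $i\le d\,2^{i-d}$ for the others. The second claim follows by Cauchy–Schwarz. □

### 4.3 States and Rates

A *state* of our query consists of a multiset $u$ of chosen literals, a set $A$ of *active* positions, and a list $P$ of $p$ *slots*. A slot is a position that still awaits a value. An assignment $y\in\{\pm1\}^p$ turns the slots into a multiset $P_y$ of literals.

For any nonnegative intensity $\lambda$, define
$$\phi_y(\omega)=\mathbb E\,F(u+P_y+\mathrm{Poi}(\lambda)+\omega),\qquad\bar\phi=2^{-p}\sum_y\phi_y,\qquad\psi_y=\phi_y-\bar\phi,$$
$$J=a^2+2^{-p}\sum_y\|\psi_y\|^2.$$
The query evaluates these at $\lambda=\lambda^x_A$. The number $J$ measures how much the choice of $y$ matters. Collect the functions into the vectors
$$X=2^{-p/2}\big(\psi_y/\sqrt J,\ \phi_y\big)_{y},\qquad X_j=\big(D_{(j,+1)}X,\ D_{(j,-1)}X\big).$$
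The *rate* of position $j$ and the *score* of assignment $y$ are
$$r_j=\frac{1/m+\|X_j\|^2}{M},\qquad e_y=\frac{\|\phi_y\|^2-\|\bar\phi\|^2}{\sqrt J}=\big\langle\psi_y/\sqrt J,\ \phi_y+\bar\phi\big\rangle.$$

We have $\|X\|^2\le2$, $\|X\|_\infty^2\le2n^2$, and $\|X_j\|_\infty^2\le16n^2$. Since $2^{-d}\le n^{-6}$, Lemma 4.1 gives
$$\sum_j\|X_j\|^2\le\frac{3d}\rho,\qquad\sum_jr_j\le\frac{4d}{\rho M}.\tag{6}$$

### 4.4 Stability

Put $\kappa^2=2\beta d/\eta$. By (4), $s^2\kappa^2\le c_0$.

LEMMA 4.2. *Fix $u$ and $P$. Let $\lambda$ move through nonnegative intensities with velocity $\Delta$, and let dots denote derivatives.*

(i) *For every $j$, $|\dot r_j|\le6\chi(\Delta)\,r_j$.*

(ii) *Suppose that $\Delta$ is supported on the two literals at position $k$, with entries at most $\beta$ in absolute value. Then $\chi(\Delta)\le\kappa$, and*
$$\sum_j\frac{\dot r_j^2}{r_j}\le32\kappa^2r_k,\qquad|\dot e_y|\le6\cdot2^p\beta\sqrt{2Mr_k}.$$

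PROOF. Put $\nu=\|\partial_\Delta X\|$. We have $\dot\phi_y=\partial_\Delta\phi_y$ and $\dot\psi_y=\partial_\Delta\psi_y$, so Cauchy–Schwarz gives
$$\frac{|\dot J|}{2J}=\frac{2^{-p}}J\Big|\sum_y\langle\psi_y,\partial_\Delta\psi_y\rangle\Big|\le\nu.$$
Hence $\|\dot X_j\|\le\|\partial_\Delta X_j\|+\nu\|X_j\|$, and
$$M|\dot r_j|\le2\sqrt{Mr_j}\,\big(\|\partial_\Delta X_j\|+\nu\|X_j\|\big).\tag{7}$$
Lemma 4.1 gives $\nu\le2\chi(\Delta)$ and $\|\partial_\Delta X_j\|\le\chi(\Delta)\sqrt{Mr_j}$. Substituting in (7) proves (i).

For (ii), the bound on $\chi(\Delta)$ is immediate. By Cauchy–Schwarz, $\nu^2\le2\beta^2\|X_k\|^2$ and $\|\partial_\Delta X\|_\infty^2\le32\beta^2n^2$. Apply Lemma 4.1 to $\partial_\Delta X$:
$$\sum_j\|\partial_\Delta X_j\|^2\le\frac d\rho\Big(\nu^2+\frac{\beta^2}m\Big)\le\frac d\rho\,2\beta^2Mr_k.$$
Together with (6) and (7), this yields
$$\sum_j\frac{\dot r_j^2}{r_j}\le\frac8M\sum_j\big(\|\partial_\Delta X_j\|^2+\nu^2\|X_j\|^2\big)\le\frac{64\beta^2d}\rho\,r_k=32\kappa^2r_k.$$

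Finally,
$$\dot e_y=\frac{\langle\partial_\Delta\psi_y,\phi_y+\bar\phi\rangle}{\sqrt J}+\frac{\langle\psi_y,\partial_\Delta\phi_y+\partial_\Delta\bar\phi\rangle}{\sqrt J}-e_y\frac{\dot J}{2J}.$$
We have $\|\phi_y+\bar\phi\|\le2$ and $\|\psi_y\|\le2^{p/2}\sqrt J$. Each of $\|\partial_\Delta\psi_y\|/\sqrt J$, $\|\partial_\Delta\phi_y\|$, and $\|\partial_\Delta\bar\phi\|$ is at most $2^{p/2}\nu$. Each of the three terms is therefore at most $2\cdot2^p\nu$ in absolute value, and $\nu\le\beta\sqrt{2Mr_k}$. □

## 5. FRAMING UP TO EXPONENT 2/3

### 5.1 The Query

Start with $u$ empty and $A=[n]$. Run $T=\lceil mM\ln(100m)\rceil$ *blocks*. A block starts with no slots and proceeds in *rounds*, as follows.

(1) Compute the rates in the current state. For each $j\in A$, draw an independent Poisson variable $H_j$ with mean $r_j$. Let $K=\{j:H_j\ge1\}$. Abort if $|K|>\eta/(\beta d)$.

(2) Remove $K$ from $A$. For each $j\in K$, append to $P$ an independent Poisson number of slots at position $j$, with mean $\beta$. Abort if now $p>d$.

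(3) If step 2 added a slot, begin a new round. Otherwise compute the scores $e_y$ with the updated $A$, and choose $y$ by the exponential mechanism at temperature $a2^p$. Add $P_y$ to $u$, clear $P$, and end the block.

After the last block, output $u+\mathrm{Poi}(2\rho)$. A block has at most $d+1$ rounds. We first analyze the query with exact rates and scores.

### 5.2 Privacy

LEMMA 5.1. *The exact query is $(\epsilon/2,\delta/4)$-differentially private, even if all the counts $H_j$, slots, and assignments are published.*

PROOF. Let $x$ and $x'$ differ at $k$. We run the query on $x$ and sum the losses of its steps, conditioning each step on the published history. Step 2 and the final noise do not depend on the data. Once $k$ is inactive, no step has any loss. While $k$ is active, the segment from $\lambda^x_A$ to $\lambda^{x'}_A$ satisfies the hypothesis of Lemma 4.2(ii). Below, $r_j$ denotes the rate under $x$ at the start of the round.

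*Step 1.* Let $r'_j$ be the rate under $x'$, and put $\theta_j=\ln(r_j/r'_j)$. By Lemma 4.2(i), every rate along the segment is within a factor $e^{6\kappa}$ of its initial value. In particular, $s|\theta_j|\le6s\kappa\le1$. Cauchy–Schwarz on the segment and Lemma 4.2(ii) give
$$\sum_jr_j\theta_j^2\le e^{12\kappa}\cdot32\kappa^2r_k\le64\kappa^2r_k.$$
The loss $L_1$ of the independent Poisson counts therefore satisfies
$$\ln\mathbb E\,e^{sL_1}=\sum_{j\in A}r_j\big(e^{s\theta_j}-1-s+se^{-\theta_j}\big)\le2s^2\sum_jr_j\theta_j^2\le\xi r_k,\tag{8}$$
where $\xi=128s^2\kappa^2\le1$. By (6) and the choice of $M$, we also have
$$\xi r_k\le\frac{256s^2\beta d}{\eta}\cdot\frac{4d}{\rho M}=1.\tag{9}$$

*Step 3.* Suppose that $k\notin K$ and that an assignment is chosen. The slots are the same as at the start of the round. Removing $K$ moves the intensity by a vector $\Delta$ with $\chi(\Delta)^2\le d|K|\beta^2/\rho\le1$. By Lemma 4.2(i), the rate of $k$ is then at most $e^6r_k$. It stays below $e^7r_k$ along the segment from $x$ to $x'$.

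By Lemma 4.2(ii), the loss $L_3$ satisfies
$$|L_3|\le\frac{12\beta\sqrt{2e^7Mr_k}}a\le\frac{\sqrt{r_k}}s.$$
Thus (2) gives
$$\ln\mathbb E\,e^{sL_3}\le r_k.\tag{10}$$

*Summing the losses.* Let $B$ be the running sum of $r_k$ over the rounds in which $k$ is active and $H_k=0$. An active $k$ has $H_k=0$ with conditional probability $e^{-r_k}$. Hence $e^B$, multiplied by the indicator that $k$ has never been placed in $K$, is a nonnegative martingale starting at 1. The maximal inequality gives $\Pr[B>\Lambda]\le e^{-\Lambda}$.

Let $L$ be the total loss, and let $V$ be the sum of the right-hand sides of (8) and (10) over the steps to which they apply. Then $\mathbb E\,e^{sL-V}\le1$, so $\Pr[sL>V+\Lambda]\le e^{-\Lambda}$.

The rounds that $k$ survives contribute at most $2B$ to $V$. The round in which it is retired contributes at most 1, by (9). Except with probability $2e^{-\Lambda}=\delta/4$, we conclude that $sL\le3\Lambda+1\le4\Lambda$, that is, $L\le\epsilon/2$. □

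### 5.3 Acceptance

LEMMA 5.2. *The output of the exact query is accepted with probability at least $f(x)^2-0.03$.*

PROOF. Let $\pi$ be the distribution on assignments that gives each slot its true value with probability $1-\eta$, independently. We track the potential
$$\Theta=\|g\|^2\in[0,1],\qquad g=\mathbb E_{y\sim\pi}\,\phi_y,$$
frozen if the query aborts. Initially $\Theta\ge f(x)^2$, by (5).

*Retiring positions.* A Poisson number of slots at $j$ with mean $\beta$, filled according to $\pi$, is distributed as $\mathrm{Poi}(\lambda^x_{\{j\}})$. Given $K$, step 2 therefore preserves $g$ in expectation. By convexity, it does not decrease $\Theta$ in expectation.

*Choosing an assignment.* This step replaces $\Theta$ by $\|\phi_y\|^2$, and has no effect if $p=0$. Every assignment has $\pi$-probability at least $\eta^p$, and $\bar\phi$ minimizes $h\mapsto\sum_y\|\phi_y-h\|^2$. Hence
$$\max_y\|\phi_y\|^2\ge\Theta+\mathbb E_\pi\|\phi_y-g\|^2\ge\Theta+(2\eta)^p(J-a^2).$$
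By (1), the chosen assignment falls short of this maximum by at most $ap2^p\sqrt J$ in expectation. Put $b=8/\eta$. Maximizing over $\sqrt J$ shows that, for $p\ge1$, the expected decrease in $\Theta$ is at most
$$ap2^p\sqrt J-(2\eta)^pJ+a^2\le a^2\Big(\frac{p^2}4\Big(\frac2\eta\Big)^p+1\Big)\le a^2b^p.\tag{11}$$

*Counting slots.* Condition on the start of a round, and let $N$ be the number of slots it adds. By (6), $\mathbb EN\le\beta\sum_jr_j\le\mu$, where $\mu=4d/(\eta M)$. Since $\beta b\le1$ and $2b\mu\le1$,
$$\mathbb E\,b^N\le\prod_j\big(1+r_j(e^{\beta(b-1)}-1)\big)\le e^{2b\mu}\le1+4b\mu.$$
Therefore
$$\mathbb E[b^N;N\ge1]=\mathbb E\,b^N-1+\Pr[N\ge1]\le5b\mu=:q,\qquad q=\frac{160d}{\eta^2M}\le\frac12.$$
A block continues only after a round with $N\ge1$. Summing over the number of such rounds shows that its final slot count $p$ satisfies
$$\mathbb E[b^p;p\ge1]\le\sum_{i\ge1}q^i\le2q.\tag{12}$$
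By (11), (12), and (4), the total expected decrease in $\Theta$ is at most
$$2qTa^2=O\big(a^2md^2/\eta^2\big)=O\big(\beta^2M^2m\big)=O(c_0^2)\le0.01.$$

*Aborts.* By (12), a block aborts in step 2 with probability at most $2^{-d}$. In step 1, $|K|$ is a sum of independent indicators. By (6), its mean is at most $1/256$ of the threshold $\eta/(\beta d)$, and by (4) this threshold is at least $d$. A Chernoff bound shows that the step aborts with probability at most $2^{-d}$. Since $mM\le n$, there are $O(n\log^2n)$ rounds. The total abort probability is at most $0.01$.

*The output.* Every rate is at least $1/(mM)$. The probability that the query finishes with a given position still active is thus at most $e^{-T/(mM)}\le1/(100m)$. Hence $\mathbb E[\beta|A|;\text{no abort}]\le0.01$.

At the end there are no slots, and $\mathrm{Poi}(\lambda^x_A)$ is nonempty with probability at most $\beta|A|$. By (5) and $0\le g\le1$,
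$$\Theta\le\mathbb E\,g(\mathrm{Poi}(2\rho))\le\mathbb E\,F(u+\mathrm{Poi}(2\rho))+\beta|A|.$$
Adding the three errors proves the lemma. □

### 5.4 Implementation

THEOREM 5.3. *Under (4), there is an algorithm that makes $\mathrm{poly}(n)$ calls to $F$, runs in $\mathrm{poly}(n)$ additional time, and is $(\epsilon,\delta)$-differentially private for every $F$. Its output is accepted with probability at least $f(x)^2-1/20$.*

PROOF. Condition (4) bounds $1/\epsilon$, $1/\eta$, and $\log(1/\delta)$ by polynomials in $n$. Whenever rates or scores are computed, there are at most $2^d=\mathrm{poly}(n)$ assignments.

The rates and scores are determined by polynomially many inner products among the $\phi_y$ and the $D_z\phi_y$. Each is the expectation of a bounded variable that can be sampled with $O(1)$ calls to $F$. Since $J\ge n^{-2}$, fresh sampling at each step estimates all rates and scores to within any prescribed inverse polynomial. The estimates are all this accurate except with probability $\delta/200$. Finite-precision sampling, with Poisson variables truncated at a polynomial bound, adds at most $\delta/200$ in statistical distance.

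Consider an intermediate algorithm that samples exactly and replaces each inaccurate estimate by the true value. It is within statistical distance $\delta/100$ of the implementation. Only the set $K$ is used in step 1, and all rates are at least $1/(mM)\ge1/n$. The temperature in step 3 is also at least $1/n$.

An additive error $\zeta$ in the rates and scores therefore changes the conditional probability of each $K$ or $y$ by a factor of at most $e^{\mathrm{poly}(n)\zeta}$. For a small enough inverse polynomial $\zeta$, every output of the intermediate algorithm has probability within a factor $e^{\epsilon/100}$ of its exact probability.

By Lemma 5.1, the implementation is private with parameters
$$\epsilon/2+\epsilon/50\le\epsilon\quad\text{and}\quad e^{\epsilon/100}\delta/4+(1+e)\delta/100\le\delta.$$
Its acceptance probability is at most $0.02$ below that in Lemma 5.2. □

### 5.5 Claiming the Bounty

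THEOREM 5.4. *For each $\gamma\in(0,1/2)$ there is $c_\gamma>0$ such that the following holds for all $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Every noninteractive scheme that punishes $(\ell,\gamma)$-leaks with*
$$\ell\le c_\gamma\left(\frac{\epsilon^2n}{\log^2n\,\log^2(1/\delta)}\right)^{2/3}$$
*can be $(\epsilon,\delta)$-framed.*

PROOF. Take $m=20\ell$ and $\eta=(1/2-\gamma)/300$. Condition (4) holds when $c_\gamma$ is small enough.

Define $F$ on a multiset as follows. Reject if fewer than $\ell$ distinct positions occur. Otherwise choose $\ell$ of them uniformly, keep one uniformly chosen literal occurrence at each, and run $F_\sigma$ on the result.

In $\mathrm{Poi}(\lambda^x+2\rho)$, the number of distinct positions is binomial with mean at least $15\ell$. It is below $\ell$ with probability at most $1/100$. Each retained literal is false with probability
$$\frac{\eta\beta+2\rho}{\beta+4\rho}\le3\eta.$$
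By Markov's inequality, more than $(1/2-\gamma)\ell$ of them are false with probability at most $1/100$.

The retained positions and the locations of the errors are independent of $(x,\sigma)$. Definition 2.1 therefore gives $\mathbb Ef(x)\ge0.9\cdot0.98$.

The hunters submit the query of Theorem 5.3, select literals from its output as $F$ does, and compute their evidence. By Jensen's inequality, it is accepted with probability at least $0.882^2-1/20>2/3$. □

For example, take $\epsilon$ and $\gamma$ constant and $\delta=2^{-\log^2n}$, which is negligible. A noninteractive scheme that is safe against all efficient private queries must then fail to punish some noisy leak of $\Omega(n^{2/3}/\log^4n)$ records.

## 6. SCOPE OF THE BOUNDS

Our queries run the verifier, and no black-box attack can avoid doing so. Suppose that $x$ is uniform and hidden from the hunters. Let the verifier be a sealed device that accepts $\ell$ literals at distinct positions when at least a $1/2+\gamma$ fraction are true. Suppose the pollster's answers are $\epsilon$-differentially private in total, and its queries cannot call the device.

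Until its first acceptance, the device can be replaced by one that always rejects. Given the answers, any assignment to $\ell$ positions has posterior probability at most $e^{\epsilon\ell}2^{-\ell}$. By Hoeffding's bound, $t$ submissions succeed with probability at most $t\,e^{(\epsilon-2\gamma^2)\ell}$, regardless of $n$. This is the argument of Golle et al. [2008, Proposition 5.1]. Their interactive scheme escapes our bounds because testing an accusation requires the pollster's key.

Our theorems also leave room for a pollster who permits only a restricted class of queries, or only queries fixed before collection. What they rule out, in the stated ranges, is the promise that differential privacy alone makes an efficient query safe.

## 7. CONCLUSION

In every scheme with noninteractive evidence, a procedure that punishes small leaks can be turned into a differentially private query that frames an honest pollster. Public verification, freedom to answer all efficient private queries, and a leak threshold independent of the population size therefore cannot be combined. This identifies a mutual exclusion of the kind that Golle et al. asked about.

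The exact threshold remains open. Our bounds have exponent $1/3$ for exact leaks under pure differential privacy, and exponent $2/3$ for noisy leaks under approximate differential privacy. The noninteractive analysis of Golle et al. is linear in $\epsilon n$. Either a stronger attack or a scheme with a sublinear threshold would narrow this gap.
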